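# Blind Deconvolution of Graph Signals: Dimension-Free and Minimax Stability to Eigenbasis Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering sparse sources and a diffusion filter on an undirected graph with $N$ nodes, given $P$ output signals and a graph eigenbasis with error $\Delta$. Ye and Mateos bounded the error of a linear program for this task. When the perturbation is spread over the nodes, their bound is of order $\sqrt N\|\Delta\|_F$ and requires $\|\Delta\|_F\lesssim N^{-1/2}$. We improve the bound for the same program by a factor of up to $\sqrt N$, and show that this gain depends on eigenvector delocalization. We then give an alternating algorithm with error $O(\|\Delta\|_F)$. It allows localized eigenvectors and perturbations of any size, and it needs only of order $\log^4N$ signals. If $\Delta$ may depend on the data, its error is $O((1+\sqrt{N/P})\|\Delta\|_F)$, and we prove that no estimator can improve this factor.

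## I. Introduction

Diffusion over an undirected graph is commonly modeled by a graph filter, that is, a polynomial in a symmetric graph shift operator $S=V\Lambda V^\top\in\mathbb R^{N\times N}$. Such a filter acts diagonally in the orthonormal eigenbasis $V$. Blind deconvolution asks for the filter $H_0$ and the sparse inputs $X_0\in\mathbb R^{N\times P}$, given the outputs $Y=H_0X_0$.

In practice one has an estimate $V_p$ of $V$, obtained from a noisy graph or from $Y$ itself. This paper determines how strongly the error $\Delta=V-V_p$ is amplified, both by the standard linear program and by the best possible estimator.

**Related work.** The problem was formulated in [3]. For invertible filters, [4] introduced an $\ell_1$ linear program that extends the circulant method of [5], and [2] analyzed it for a known eigenbasis. The closest result is Theorem 2 of Ye and Mateos [1], recalled in Section II. We know of no later improvement of that bound.

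Alternating schemes appear in [1] and [6] for perturbed graphs, and in [7] for low-degree filters. Thresholded iterations have guarantees for blind calibration with a known Gaussian matrix and jointly sparse inputs [8]. Complete dictionary learning [9] needs no eigenbasis, but it uses more than $N$ signals.

Three ideas are borrowed. Whitening the data is standard in dictionary learning and multichannel deconvolution [9], [10]. Alternating hard thresholding with least squares comes from robust regression [11]. Our main probabilistic lemma reveals the coordinates of a vector in order of magnitude, as Cherapanamjeri and Nelson [12] do for Hadamard transforms. We combine this with the usual martingale argument in 2-smooth norms, which lets us treat arbitrary eigenbases and sparse inputs.

**Contributions.** Section III improves the bound of [1] for the same estimator by the factor $\mu=\max_{i,k}|V_{ik}|$, which can be as small as $N^{-1/2}$. It also shows that the linear program really can amplify errors by $\mu\sqrt N$. Section IV gives our main result, a polynomial-time algorithm whose guarantee has no dependence on $\mu$ and no restriction on $\Delta$. Section V proves a matching minimax lower bound. The upper bounds hold at every sparsity level $\theta\in(0,1)$, and simultaneously for all admissible $V_p$. Proofs are in the Supplementary Material.

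## II. Preliminaries and Problem Statement

**Signal model.** Let $N\ge2$, and let $V$ and $V_p$ be orthogonal. Write
$$\mathcal P(b)=V\operatorname{diag}(b)V^\top,\qquad \mathcal P_p(b)=V_p\operatorname{diag}(b)V_p^\top .$$
The filter is $H_0=\mathcal P(h_0)$. Its inverse has frequency response $g_0$, so $g_0\circ h_0=\mathbf 1$, where $\circ$ is the entrywise product. As in [1], the scale is fixed by $\mathbf 1^\top g_0=N$. Both $V$ and $g_0$ are deterministic.

**Definition 1 (Bernoulli-Gaussian inputs).** For $\theta\in(0,1)$, let $X_0=\Omega\circ\Gamma/\sqrt\theta$. The entries of $\Omega$ are Bernoulli$(\theta)$, those of $\Gamma$ are standard normal, and all are independent.

Let $\mathcal S$ be the support of $X_0$. The matrix $M^{(\mathcal S)}$ agrees with $M$ on $\mathcal S$ and vanishes elsewhere. We write $\|M\|_{1,1}=\sum_{i,p}|M_{ip}|$ and $\|M\|_2$ for the spectral norm. Let $P_1^\perp=I-\mathbf 1\mathbf 1^\top/N$ and $\tilde U=(V\circ V)P_1^\perp$.

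Throughout, $\gamma>0$ and $\kappa\geq1$ are numbers such that
$$\|\tilde U\|_2^2\le1-\gamma,\qquad \|g_0\|_\infty\le\kappa,\qquad \|h_0\|_\infty\le\kappa .$$
The bound of [1] also requires $\|\tilde U\|_2<1$. For a failure probability $\delta\in(0,1)$, set
$$L=\log(2N/\delta),\qquad \rho=1+\sqrt{N/P}.$$
The positive constants $c,C$ depend only on $\theta$ and $\gamma$, and may change from line to line.

**The linear program and the earlier bound.** The estimator studied in [1] is
$$\hat g_p\in\arg\min_g\|\mathcal P_p(g)Y\|_{1,1}\quad\text{s. to }\ \mathbf 1^\top g=N. \tag{1}$$
The error matrix of [1] can be written as
$$E=\mathcal P_p(g_0)Y-X_0=DX_0,\qquad D=[\mathcal P_p(g_0)-\mathcal P(g_0)]H_0 .$$
Theorem 2 of [1] assumes $\theta\le0.324$, enough signals, and $\|P_1^\perp g_0\|_2\le a_0$, for an explicit $a_0\le\theta^{-1/2}$. It states that, when the denominator is positive,
$$\|\hat g_p-g_0\|_2\le\frac{2\,\|\operatorname{diag}(g_0)-g_0g_0^\top/N\|_2\,\|E^{(\mathcal S^c)}\|_{1,1}}{PQ-a_0\|E^{(\mathcal S^c)}\|_{1,1}-\|[E^{(\mathcal S^c)}]^\top V\odot V\|_{1\to2}}. \tag{2}$$
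Here $\odot$ is the Khatri-Rao product, $\|\cdot\|_{1\to2}$ is the largest column norm, and $Q$ is bounded by a constant.

Thus (2) is at best of order $\|E^{(\mathcal S^c)}\|_{1,1}/P$, and it applies only while this quantity is $O(1)$. If the off-diagonal part of $D$ is spread evenly over the rows and has size $\|\Delta\|_F$, the quantity is of order $\sqrt N\|\Delta\|_F$.

**Remark 1 (The filter condition must be changed).** As printed, the hypothesis of [1] does not imply (2). Take $N=2$, the normalized Hadamard matrix $V=V_p$, $\theta=0.01$ and $g_0=(3,-1)^\top$. Then $\tilde U=0$, and the free parameters of [1] allow $a_0>7>\|P_1^\perp g_0\|_2$. The right side of (2) is zero. However, the feasible point $(3/2,1/2)^\top$ swaps the two rows of $X_0$ and halves them, so its cost is half that of $g_0$. We therefore prove our results independently of [1] and [2], under conditions that exclude this ambiguity.

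**Problem statement.** We seek bounds on the error in $g_0$ with the correct dependence on $N$, $P$ and $\Delta$. Since $V_p$ may be computed from $Y$, we ask for a single event on which the bounds hold for all $V_p$.

## III. Stable Recovery by Linear Programming

Recall that $\mu=\max_{i,k}|V_{ik}|\in[N^{-1/2},1]$. Below, absolute values and positive parts of matrices are taken entrywise.

**Theorem 1 (Stability of the linear program).** *Suppose that*
$$P\ge C(L^4+\mu^2NL),\qquad \|P_1^\perp g_0\|_2\le c/\mu .$$
*With probability at least $1-\delta$, the following holds for every orthogonal $V_p$ with $\|\Delta\|_2\le c/(\kappa^2\rho\mu\sqrt N)$. Every solution of (1) satisfies*
$$\|\hat g_p-g_0\|_2\le\frac{C\kappa\mu}{P}\,\big\|(|E|-|X_0|)_+\big\|_{1,1}\le C\kappa^3\rho\,\mu\sqrt N\,\|\Delta\|_F. \tag{3}$$

The norm in the middle of (3) is at most $\|E\|_{1,1}$. It equals $\|E^{(\mathcal S^c)}\|_{1,1}$ when no source is smaller than its error.

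For delocalized eigenbases, meaning $\mu=O(N^{-1/2})$, Theorem 1 improves (2) in three ways:

- The coefficient of the error norm is smaller by a factor of order $\sqrt N$.
- The admissible size of $\|P_1^\perp g_0\|_2$ grows from a constant to order $\sqrt N$.
- The perturbation is restricted only in spectral norm, so $\|\Delta\|_F$ may be of order $\sqrt N/\rho$.

The amplification by $\mu\sqrt N$ is a property of the estimator itself, and more data does not remove it.

**Proposition 1 (A limit of the linear program).** *Let $N$ and $\ell$ be powers of two with $2\le\ell\le cN$, and let $a\in(0,1/2]$. There are $V$, $V_p$ and a positive $g_0$ with*
$$\gamma=\tfrac12,\quad\kappa=2,\quad\mu=\ell^{-1/2},\quad\|P_1^\perp g_0\|_2\le2a,\quad\|\Delta\|_F\le\frac{C}{\mu\sqrt N}$$
*such that, almost surely for all large $P$, every solution of (1) has $\|\hat g_p-g_0\|_2\ge a/4$.*

For $\ell=2$, a perturbation of size $O(N^{-1/2})$ causes a constant error. A dimension-free bound for general eigenbases therefore requires a different estimator.

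## IV. A Dimension-Free Deconvolution Algorithm

We now also allow additive noise, so that $Y=H_0X_0+W$. Let $\mathcal N(M)$ rescale each nonzero row of $M$ to Euclidean norm $\sqrt P$, leaving zero rows unchanged. Define
$$\mathcal K=\{g:\mathbf 1^\top g=N,\ \|g\|_\infty\le\kappa\}.$$

**Algorithm 1.** The inputs are $Y$, $V_p$, $\kappa$ and a threshold $\tau>0$.

1. **Whitening.** Compute $Z=V_p\,\mathcal N(V_p^\top Y)$ and $\hat{\mathcal S}=\{(i,p):|Z_{ip}|>\tau\}$. Set $m=\lfloor4\tau P\rfloor$ and $g[0]=\mathbf 1$. Repeat steps 2 and 3 for $t=0,1,\dots$
2. **Source update.** In each row of $\mathcal P_p(g[t])Y$, keep the entries in $\hat{\mathcal S}$ and the $m$ entries of largest modulus outside it. Set the others to zero. Project each row onto the Euclidean ball of radius $\sqrt{2P}$, and call the result $X[t]$.
3. **Filter update.** Choose $g[t+1]\in\arg\min_{g\in\mathcal K}\|\mathcal P_p(g)Y-X[t]\|_F$.

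In the basis $V_p$, step 3 is a separable quadratic program with one equality constraint. The matrix products cost $O(N^2P)$ per iteration. Any larger fixed multiple of $\sqrt P$ can serve as the radius in step 2, so an upper bound on the input power suffices.

The condition on the filter concerns only its signs. Define
$$\nu=\max_i\sum_{k:\,g_{0,k}<0}V_{ik}^2 .$$

**Theorem 2 (Stable recovery under arbitrary perturbations).** *There is $\tau_0=\tau_0(\theta,\gamma,\kappa)>0$ with the following property. For each $\tau\in(0,\tau_0]$ there are $C_1>0$ and $q\in(0,1)$, depending only on $(\theta,\gamma,\kappa,\tau)$, such that if*
$$P\ge C_1L^4\qquad\text{and}\qquad\nu\le\tau^3/128,$$
*then with probability at least $1-\delta$,*
$$\|g[t]-g_0\|_2+\frac{\|X[t]-X_0\|_F}{\sqrt P}\le C_1\Big(q^t\sqrt N+\rho\|\Delta\|_F+\frac{\|W\|_F}{\sqrt P}\Big) \tag{4}$$
*simultaneously for all orthogonal $V_p$, all $W$ and all $t\ge0$.*

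Every positive definite filter has $\nu=0$, including heat kernels. In general $\nu\le\mu^2\|P_1^\perp g_0\|_2^2$, since each negative entry of $g_0$ contributes at least one to $\|g_0-\mathbf 1\|_2^2$. The sign condition therefore follows from the filter condition of Theorem 1 with a small enough constant. When $\Delta$ and $W$ vanish, (4) gives linear convergence to the exact solution.

The factor $\rho$ is needed only because $V_p$ may depend on the data.

**Corollary 1 (Independent perturbations).** *Let $V_p$ be independent of $X_0$, and compute $\gamma,\mu,\nu$ from $V_p$ instead of $V$. Then Theorems 1 and 2 hold for this $V_p$ with $\rho$ replaced by $1$. In particular, for $W=0$ and any size of $\Delta$,*
$$\limsup_{t\to\infty}\|g[t]-g_0\|_2\le C_1\|E\|_F/\sqrt P\le3\kappa^2C_1\|\Delta\|_F .$$

On the instances of Proposition 1 with $\ell=2$ and $P\geq N$ large, Algorithm 1 has error $O(N^{-1/2})$, whereas (1) has error at least $a/4$.

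## V. Minimax Optimality

Let $\mathcal F$ be the class of pairs $(V,g_0)$ with $\|\tilde U\|_2^2\le1/2$, $g_0\in[1/2,3/2]^N$ and $\mathbf 1^\top g_0=N$. Theorem 2 covers this class with $\gamma=1/2$, $\kappa=2$ and $\nu=0$.

**Theorem 3 (Lower bound for all estimators).** *There are absolute constants $N_0$ and $c_0>0$ such that the following holds for $N\ge N_0$, $P\ge1$, $\epsilon\ge44/\rho$ and $W=0$. For every estimator $\hat g(Y,V_p)$, there are $(V,g_0)\in\mathcal F$ and a possibly randomized choice of $V_p$, depending on $X_0$, such that $\|\Delta\|_F\le\epsilon$ and*
$$\Pr\big(\|\hat g-g_0\|_2\ge c_0\min\{\rho\epsilon,\sqrt N\}\big)\ge1/3 .$$

The iterates of Algorithm 1 lie in $\mathcal K$, so their error never exceeds $2\kappa\sqrt N$. Hence, for $P\ge C_1L^4$ and $\epsilon\ge44/\rho$, the minimax error over $\mathcal F$ is of order
$$\min\big\{(1+\sqrt{N/P})\,\epsilon,\ \sqrt N\big\},$$
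and Algorithm 1 attains it with no logarithmic loss.

## VI. Concluding Remarks

The sensitivity of the linear program to eigenbasis errors is governed by eigenvector localization. An alternating algorithm avoids this dependence, tolerates perturbations of any size, and is minimax optimal against data-dependent perturbations in the range of Theorem 3.

Our results concern the dependence on $N$, $P$ and $\Delta$. The constants are not optimized in $\theta$, $\gamma$ or $\kappa$, and we report no experiments. We do not determine the minimax rate for $\epsilon<44/\rho$ or for independent perturbations. Filters with unrestricted signs are also not covered.

## Supplementary Material

Write $X=X_0$, with columns $x_p$, and let $v_k$ be the columns of $V$. For a matrix $M$, let $M_i$ be its $i$-th row and $\|M\|_4$ its entrywise $\ell_4$ norm. Put $\beta=\mathbb E|X_{11}|=\sqrt{2\theta/\pi}$. Each proof intersects a bounded number of events of probability at least $1-\delta$. Dividing $\delta$ by that number only changes constants.

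### A. Auxiliary results

We use three standard inequalities.

**(T1)** If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr(f\ge\mathbb Ef+t)\le e^{-t^2/(2\lambda^2)}$ [13, Thm. 5.6].

**(T2)** For a fixed unit vector $v$, the variables $v^\top x_p$ and $v^\top\operatorname{sgn}(x_p)$ have sub-Gaussian norm at most $C$. If $P\ge L$, the average over $p$ of a product of two such variables is within $C\sqrt{L/P}$ of its mean, except with probability $\delta/N$. Also, $\|X\|_2\le C(\sqrt N+\sqrt P+\sqrt L)$ except with probability $\delta$ [14, Thms. 2.8.1 and 4.4.5].

**(T3)** Let $A_p$ be independent, centered, symmetric $N\times N$ matrices with $\lambda_{\max}(A_p)\le1$ and $\|\sum_p\mathbb EA_p^2\|_2\le v$. Then $\Pr(\lambda_{\max}(\sum_pA_p)\ge t)\le Ne^{-t^2/(2v+2t/3)}$ [15, Thm. 1.4].

We also use the identity
$$\mathcal P(u)-\mathcal P_p(u)=\Delta\operatorname{diag}(u)V^\top+V_p\operatorname{diag}(u)\Delta^\top. \tag{5}$$
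Finally, if $g_0^\top b=0$, then $\mathbf 1^\top b=-(P_1^\perp g_0)^\top P_1^\perp b$. Hence
$$\|b\|_2^2\le\Big(1+\frac{\|P_1^\perp g_0\|_2^2}{N}\Big)\|P_1^\perp b\|_2^2=\frac{\|g_0\|_2^2}{N}\|P_1^\perp b\|_2^2. \tag{6}$$

The first lemma turns a bound for one filter into a bound for all filters.

**Lemma 1.** *Let $\|\cdot\|_\bullet\le\|\cdot\|_F$ be a norm on $\mathbb R^{N\times P}$ such that*
$$\|A+B\|_\bullet^2+\|A-B\|_\bullet^2\le2\|A\|_\bullet^2+6\|B\|_\bullet^2. \tag{7}$$
*Suppose $\mathbb E\|V\operatorname{diag}(b)\Gamma\|_\bullet\le a\|b\|_2$ for every fixed $b$. Then, with probability at least $1-\delta$, we have $\|\mathcal P(b)X\|_\bullet\le C(a+L)\|b\|_2$ for all $b$.*

*Proof.* For each $A$, let $\Phi(A)$ be the matrix of least Frobenius norm with $\langle\Phi(A),A\rangle=\|A\|_\bullet$ and $|\langle\Phi(A),M\rangle|\le\|M\|_\bullet$ for all $M$. Then $\|\Phi(A)\|_F\le1$. Also $\|A-B\|_\bullet^2\ge\|A\|_\bullet^2-2\|A\|_\bullet\langle\Phi(A),B\rangle$, so (7) gives
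$$\|A+B\|_\bullet^2\le\|A\|_\bullet^2+2\|A\|_\bullet\langle\Phi(A),B\rangle+6\|B\|_\bullet^2. \tag{8}$$

*Discretization.* Let $J=\lceil\log_4N\rceil$. Let $\mathcal B$ consist of the vectors with entries in $\{\pm2^{-j}:0\le j\le J\}$ and squared norm at most $5$. If $\|b\|_2\le1$, round each $|b_k|$ up to the next allowed modulus. The rounded value is at most $\max\{2|b_k|,N^{-1/2}\}$, so all sign changes of the rounded vector lie in $\mathcal B$. Their convex hull contains $b$. It thus suffices to bound $\|V\operatorname{diag}(b)\Gamma\|_\bullet$ on $\mathcal B$.

*Gaussian inputs.* For $b\in\mathcal B$, let $b^j$ be its part with modulus $2^{-j}$, and let $n_j$ count its entries of modulus at least $2^{-j}$. Define
$$B_j=V\operatorname{diag}(b^j)\Gamma,\qquad A_j=\sum_{i\le j}B_i,\qquad t_j=2^{-j}\sqrt{2n_j\lambda},$$
where $A_{-1}=0$ and $\lambda=\log(18N(J+1))$. Since $\sum_j4^{-j}n_j\le\frac43\|b\|_2^2$, we have $\sum_jt_j^2\le14\lambda$. Consider the inequalities
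$$\|B_j\|_\bullet\le a\|b^j\|_2+t_j,\qquad\langle\Phi(A_{j-1}),B_j\rangle\le t_j. \tag{9}$$
They are trivial if $b^j=0$. Otherwise each fails with probability at most $e^{-n_j\lambda}$. For the first, apply (T1) with Lipschitz constant $2^{-j}$. For the second, $A_{j-1}$ and $B_j$ use disjoint rows of $\Gamma$. Given $A_{j-1}$, the inner product is therefore a centered Gaussian with variance at most $4^{-j}$.

The events (9) depend on $b$ only through $b^0+\dots+b^j$. At most $(2N(J+1))^n$ such vectors have $n$ nonzero entries. So (9) holds for all $b\in\mathcal B$ and all $j$, except with probability $2\sum_{n\ge1}9^{-n}=1/4$. On this event, summing (8) shows that $R=\max_j\|A_j\|_\bullet$ satisfies
$$R^2\le2R\sqrt{14\lambda(J+1)}+12(5a^2+14\lambda).$$
Hence $R\le C(a+\log2N)$.

*Sparse inputs.* The function $\Psi(M)=\sup_{\|b\|_2\le1}\|\mathcal P(b)M\|_\bullet$ is convex and 1-Lipschitz. Since $V^\top\Gamma$ has the law of $\Gamma$, the preceding bound and (T1) give $\mathbb E\Psi(\Gamma)\le C(a+\log2N)$.

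Now fix $\Omega$. The matrix $\Omega\circ\Gamma$ is the conditional expectation of $\Gamma$ given its retained entries. Jensen's inequality therefore gives $\mathbb E\Psi(\Omega\circ\Gamma)\le\mathbb E\Psi(\Gamma)$. Apply (T1) once more and divide by $\sqrt\theta$. ∎

Define the mixed norm $\|M\|_*=(\sum_i\|M_i\|_4^2)^{1/2}$.

**Lemma 2.** *If $P\ge CL^4$, then with probability at least $1-\delta$ the following hold for all $b\in\mathbb R^N$, where $U=\mathcal P(b)X$.*

*(a) $\|X\|_2\le C\rho\sqrt P$. Every row of $X$ and of $V^\top X$ has squared norm in $P[1-C\sqrt{L/P},\,1+C\sqrt{L/P}]\subset[P/2,2P]$. In particular, $P\|b\|_2^2/2\le\|U\|_F^2\le2P\|b\|_2^2$.*

*(b) $|\langle\operatorname{sgn}X,U\rangle-\beta P\,\mathbf 1^\top b|\le C\sqrt{NPL}\,\|b\|_2$.*

*(c) $\|U^{(\mathcal S^c)}\|_F^2\ge\frac12(1-\theta)\gamma P\|P_1^\perp b\|_2^2$.*

*(d) $\|U\|_*\le CP^{1/4}\|b\|_2$.*

*(e) $\|U^{(\mathcal S^c)}\|_{1,1}\ge cP\|P_1^\perp b\|_2/\mu$.*

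*Proof.* Part (a) follows from (T2). So does (b), because
$$\langle\operatorname{sgn}X,U\rangle=\sum_kb_k\sum_p(v_k^\top\operatorname{sgn}x_p)(v_k^\top x_p),\qquad\mathbb E[\operatorname{sgn}(x_p)x_p^\top]=\beta I .$$

In (c) and (e) we may assume $b\perp\mathbf 1$, since $\mathcal P(\mathbf 1)X=X$ vanishes on $\mathcal S^c$.

(c) Let $\omega_p$ be column $p$ of $\Omega$. Then $\|U^{(\mathcal S^c)}\|_F^2=\sum_pb^\top Q_pb$, where
$$Q_p=\operatorname{diag}(V^\top x_p)V^\top\operatorname{diag}(\mathbf 1-\omega_p)V\operatorname{diag}(V^\top x_p)\succeq0 .$$
For every vector $u$, independence of the entries of $x_p$ gives
$$u^\top\mathbb EQ_p\,u=(1-\theta)\sum_{i\ne j}\mathcal P(u)_{ij}^2=(1-\theta)\big(\|u\|_2^2-\|(V\circ V)u\|_2^2\big).$$
Thus $\mathbb EQ_p\preceq I$, and $b^\top\mathbb EQ_pb\ge(1-\theta)\gamma\|b\|_2^2$. Moreover, $\|\mathbb EQ_p^2\|_2\le\mathbb E\|V^\top x_p\|_\infty^4\le C\log^2(2N)$. Apply (T3) to $\mathbb EQ_p-Q_p$ with $t=(1-\theta)\gamma P/2$.

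(d) For vectors $y,z$, expansion and Cauchy-Schwarz give
$$\tfrac12(\|y+z\|_4^4+\|y-z\|_4^4)\le(\|y\|_4^2+3\|z\|_4^2)^2 .$$
By the power mean inequality, $\|\cdot\|_4$ satisfies (7). Summing over rows, so does $\|\cdot\|_*$.

Row $i$ of $V\operatorname{diag}(b)\Gamma$ has Gaussian entries of variance $\sigma_i^2=\sum_kV_{ik}^2b_k^2$, and $\sum_i\sigma_i^2=\|b\|_2^2$. Therefore
$$\mathbb E\|V\operatorname{diag}(b)\Gamma\|_*^2\le\sum_i(3P\sigma_i^4)^{1/2}=\sqrt{3P}\,\|b\|_2^2 .$$
Lemma 1 with $a=(3P)^{1/4}$ proves (d).

(e) Consider the norm
$$\|M\|_\diamond=\min_{M=A+B}\big(\mu^{-1}\|A\|_4^2+\|B\|_F^2\big)^{1/2}\le\|M\|_F .$$
It satisfies (7): add and subtract optimal decompositions, and use (7) for $\|\cdot\|_4$ together with the parallelogram law. Since $\sigma_i\le\mu\|b\|_2$, we have $\mathbb E\|V\operatorname{diag}(b)\Gamma\|_4^4\le3P\mu^2\|b\|_2^4$. Lemma 1 again applies with $a=(3P)^{1/4}$.

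For every unit $b\perp\mathbf 1$, this gives $U=A+B$ with $\|A\|_4\le C\mu^{1/2}P^{1/4}$ and $\|B\|_F\le CP^{1/4}$. Put $T=U^{(\mathcal S^c)}$. By (c), $\|T\|_F\ge c\sqrt P\ge2\|B\|_F$. Since $\|T\|_F^2=\langle T,A+B\rangle$, Hölder's inequality yields
$$\tfrac12\|T\|_F^2\le\langle T,A\rangle\le\|T\|_{1,1}^{1/2}\|T\|_F^{1/2}\|A\|_4 .$$
Hence $\|T\|_{1,1}\ge\|T\|_F^3/(4\|A\|_4^2)\ge cP/\mu$. ∎

### B. Proof of Theorem 1

Work on the event of Lemma 2. Let $u=\hat g_p-g_0$, $b=u\circ h_0$ and $U=\mathcal P(b)X$. Feasibility gives $g_0^\top b=0$, and $\|u\|_2\le\kappa\|b\|_2$. Since $\|P_1^\perp g_0\|_2\le c/\mu\le\sqrt N$, inequality (6) gives $\|b\|_2\le\sqrt2\|P_1^\perp b\|_2$. We have
$$\mathcal P_p(\hat g_p)Y=X+E+U+F,\qquad F=[\mathcal P_p(u)-\mathcal P(u)]Y .$$
By (5) and Lemma 2(a),
$$\|F\|_{1,1}\le\sqrt{NP}\cdot2\|\Delta\|_2\|u\|_2\|Y\|_2\le C\kappa^2\rho\sqrt N\,P\|\Delta\|_2\|b\|_2. \tag{10}$$

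For real numbers $x,e,r$,
$$|x+e+r|-|x+e|\ge\operatorname{sgn}(x)\,r+\mathbb 1_{\{x=0\}}|r|-2(|e|-|x|)_+ .$$
For $x=0$ this is the triangle inequality. For $x\ne0$, use $|x+e+r|\ge\operatorname{sgn}(x)(x+e+r)$ and $|x+e|-\operatorname{sgn}(x)(x+e)\le2(|e|-|x|)_+$.

Sum this inequality over all entries. The cost of $\hat g_p$ is at most the cost $\|X+E\|_{1,1}$ of $g_0$, so
$$\langle\operatorname{sgn}X,U\rangle+\|U^{(\mathcal S^c)}\|_{1,1}-\|F\|_{1,1}\le2\|(|E|-|X|)_+\|_{1,1}.$$
Let $c'$ be the constant in Lemma 2(e). Use Lemma 2(b) and (e), inequality (10), and $|\mathbf 1^\top b|\le\|P_1^\perp g_0\|_2\|b\|_2$. The left side is then at least
$$P\|b\|_2\Big(\frac{c'}{\sqrt2\,\mu}-\|P_1^\perp g_0\|_2-C\sqrt{NL/P}-C\kappa^2\rho\sqrt N\|\Delta\|_2\Big).$$
With suitable constants in the hypotheses, the bracket is at least $c'/(2\mu)$. This proves the first inequality in (3). The second follows from (5), which gives
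$$\|E\|_{1,1}\le\sqrt{NP}\,\|D\|_F\|X\|_2\le C\kappa^2\rho\sqrt N\,P\|\Delta\|_F .\qquad∎$$

### C. Proof of Proposition 1

We first record a criterion, which is used again in Section F:
$$\sum_kV_{ik}^2V_{jk}^2\ge\frac1{2N}\ \text{ for all }i,j\quad\Longrightarrow\quad\|\tilde U\|_2^2\le\frac12. \tag{11}$$
Indeed, $M=V\circ V$ is doubly stochastic. Under the hypothesis, $MM^\top-\mathbf 1\mathbf 1^\top/(2N)$ is symmetric and entrywise nonnegative, with row sums $1/2$. Its norm is thus at most $1/2$, and it agrees with $MM^\top$ on $\mathbf 1^\perp$.

Let $F_r$ be the normalized Sylvester-Hadamard matrix of order $r$, and take
$$V=\frac1{\sqrt2}\Big[\,I_{N/\ell}\otimes F_{\ell/2}\otimes\tbinom{1}{-1},\ \ F_{N/2}\otimes\tbinom11\,\Big].$$
Then $\mu=\ell^{-1/2}$, and the last $N/2$ columns verify (11). The column $v=v_1$ has $\ell$ nonzero entries. For $j=N/2+1$ we have $v_j=\mathbf 1/\sqrt N$.

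Obtain $V_p$ by replacing these two columns with $v\cos t+v_j\sin t$ and $v_j\cos t-v\sin t$, where
$$t=K\sqrt{\ell/N},\qquad K=\frac{100}{(1-\theta)\beta}.$$
For small $c$ we have $t\le\pi/4$. Also $\|\Delta\|_F\le\sqrt2\,t$.

Let $g_0=(1+a,\bar g,\dots,\bar g)^\top$ with $\bar g=1-a/(N-1)$. Then $H_0=\bar hI+(h_1-\bar h)vv^\top$, where $\bar h=1/\bar g$, $h_1=1/(1+a)\ge2/3$ and $|h_1-\bar h|\le2a$.

Put $A=\mathcal P_p(g)H_0$ and $f(g)=\mathbb E\|Ax_1\|_1$. At the feasible point $\mathbf 1$,
$$f(\mathbf 1)\le\beta\bar hN+2a\sqrt\ell .$$

For any vector $y$, conditioning on the support of $x_1$ and applying Jensen's inequality gives $\mathbb E|y^\top x_1|\ge\beta\|y\|_2$. For row $i$, separate the cases $X_{i1}\ne0$ and $X_{i1}=0$. This gives
$$\mathbb E|A_ix_1|\ge\beta A_{ii}+(1-\theta)\beta\Big(\sum_{k\ne i}A_{ik}^2\Big)^{1/2}.$$
If node $i$ lies outside the support of $v$, the square root is at least
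$$|(Av)_i|=h_1|g_1-g_j|\sin t\cos t/\sqrt N .$$

Now let $g$ be feasible with $\|g-g_0\|_2\le a/4$. Then $g_1-g_j\ge a/2$ and $\|g\|_\infty\le2$, so $\operatorname{tr}A\ge\bar hN-4a$. At least $N/2$ nodes lie outside the support of $v$, and $\sin t\cos t\ge t/2$. Consequently,
$$f(g)-f(\mathbf 1)\ge a\sqrt\ell\,\big[(1-\theta)\beta K/12-6\big]>0 .$$

The cost in (1), divided by $P$, is convex in $g$ and converges almost surely to $f$. The convergence is therefore uniform on compact sets. For large $P$, no such $g$ is a minimizer. ∎

### D. Proof of Theorem 2

Constants denoted $C'$ may also depend on $\kappa$ and $\tau$. Put
$$\varepsilon=\rho\|\Delta\|_F+\|W\|_F/\sqrt P .$$
We work on the event of Lemma 2 and on the further events of Step 1. None of them involves $V_p$ or $W$.

**Step 1: whitening without errors.** Let $s=\operatorname{sgn}(g_0)$ and $z_k=X^\top v_k$. Define $\bar Z=V\mathcal N(V^\top H_0X)$. Then
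$$(\bar Z-\mathcal P(s)X)_{ip}=\sum_kV_{ik}s_k\,z_{kp}\Big(\frac{\sqrt P}{\|z_k\|_2}-1\Big). \tag{12}$$
Let $L'=\log(2NP/\delta)$. Clip the factor $z_{kp}$ at $\pm C\sqrt{L'}$, and clip the last factor at $\pm C\sqrt{L/P}$. By sub-Gaussian tails and Lemma 2(a), with probability at least $1-2\delta$ no clipping occurs for any $k,p$.

The clipped last factor is an even, $(3/\sqrt P)$-Lipschitz function of $z_k$. The product of the two clipped factors is thus odd and $C\sqrt{L'/P}$-Lipschitz in $z_k$. Since $\sum_kV_{ik}^2=1$, Cauchy-Schwarz shows that the clipped sum is an odd, $C\sqrt{L'/P}$-Lipschitz function of $X$.

Given $\Omega$, this sum has mean zero. By (T1) and a union bound, all entries of (12) are at most $CL'/\sqrt P$ in modulus. Each row of (12) therefore has norm at most $CL'\le\tau^{3/2}\sqrt P/4$, provided $C_1$ is large.

Next, the rows of the fixed matrix $\mathcal P(s-\mathbf 1)$ have norm at most $2\sqrt\nu$. By (T2), the rows of $\mathcal P(s)X-X$ have norm at most $\sqrt{8\nu P}\le\tau^{3/2}\sqrt P/4$. Together,
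$$\max_i\|\bar Z_i-X_i\|_2\le\tfrac12\tau^{3/2}\sqrt P. \tag{13}$$

Finally, $\Pr(0<|X_{ip}|\le2\tau)\le2\tau$. By Hoeffding's inequality, with probability at least $1-\delta$ every row has at most $3\tau P$ such entries.

**Step 2: few rows have a poor initial support.** We have
$$Z-\bar Z=V_p\big[\mathcal N(V_p^\top Y)-\mathcal N(V^\top H_0X)\big]-\Delta\,\mathcal N(V^\top H_0X).$$
The rows of $V^\top H_0X$ have norm at least $\sqrt{P/2}/\kappa$, and $\|\mathcal N(V^\top H_0X)\|_2\le\sqrt2\|X\|_2$. Moreover,
$$\|V_p^\top Y-V^\top H_0X\|_F\le\kappa\|\Delta\|_F\|X\|_2+\|W\|_F .$$
For $y\neq0$, the normalizations of $y$ and $y'$ differ by at most $2\|y-y'\|_2/\|y\|_2$. This remains true for $y'=0$ if its normalization is taken to be zero. It follows that $\|Z-\bar Z\|_F\le C'\sqrt P\,\varepsilon$.

Call row $i$ *bad* if $\|Z_i-\bar Z_i\|_2>\frac12\tau^{3/2}\sqrt P$, and *good* otherwise. The number of bad rows satisfies
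$$n_{\rm bad}\le C'\varepsilon^2. \tag{14}$$

In a good row, (13) gives $\|Z_i-X_i\|_2\le\tau^{3/2}\sqrt P$. At most $\tau P$ of its entries thus have $|Z_{ip}-X_{ip}|>\tau$. A disagreement between $\hat{\mathcal S}$ and $\mathcal S$ requires either such an entry or $0<|X_{ip}|\le2\tau$. So the two supports differ in at most $m$ positions of each good row.

**Step 3: the source update contracts.** For $g\in\mathcal K$, let
$$F(g)=\mathcal P_p(g)Y-\mathcal P(g)H_0X .$$
By (5), $\eta:=\sup_{g\in\mathcal K}\|F(g)\|_F\le C'\sqrt P\,\varepsilon$. Put $b_t=(g[t]-g_0)\circ h_0$ and $U_t=\mathcal P(b_t)X$, so that
$$\mathcal P_p(g[t])Y=X+U_t+F(g[t]).$$

Consider a good row, and write this row of the matrix as $x+r$ with $x=X_i$. Let $\|r\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $r$ in modulus.

On $\hat{\mathcal S}$, the error after thresholding equals $r$. Its norm is at most $\|r^{(\mathcal S)}\|_2+\|r\|_{(m)}$.

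Off $\hat{\mathcal S}$, the restriction $x'$ of $x$ is $m$-sparse. Let $y$ be the thresholded vector there, and let $T$ be the union of the supports of $x'$ and $y$. Then $y$ is a best $m$-sparse approximation to $(x+r)_T$, so $\|y-(x+r)_T\|_2\le\|r_T\|_2$. Hence $\|y-x'\|_2\le2\|r\|_{(2m)}$.

The projection in step 2 of the algorithm cannot increase the error, because $\|X_i\|_2\le\sqrt{2P}$. It also limits the error in each bad row to $2\sqrt{2P}$. Sum over rows, using Minkowski's inequality and $\|y\|_{(2m)}\le(2m)^{1/4}\|y\|_4$ for the rows of $U_t$:
$$\|X[t]-X\|_F\le\|U_t^{(\mathcal S)}\|_F+3(2m)^{1/4}\|U_t\|_*+4\eta+2\sqrt{2Pn_{\rm bad}}. \tag{15}$$

Let $\alpha=(1-\theta)\gamma/(16\kappa^2)$. Since $g_0^\top b_t=0$, inequality (6) gives $\|P_1^\perp b_t\|_2\ge\|b_t\|_2/\kappa$. Lemma 2(a) and (c) then give $\|U_t^{(\mathcal S^c)}\|_F^2\ge4\alpha\|U_t\|_F^2$, and so
$$\|U_t^{(\mathcal S)}\|_F\le(1-2\alpha)\|U_t\|_F .$$
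By Lemma 2(a) and (d), the second term in (15) is at most $C\tau^{1/4}\|U_t\|_F$. Choose $\tau_0$ so that $C\tau_0^{1/4}\le\alpha$. With (14), we obtain
$$\|X[t]-X\|_F\le(1-\alpha)\|U_t\|_F+C'\sqrt P\,\varepsilon. \tag{16}$$

**Step 4: the filter update.** The matrix $\mathcal P_p(g[t+1])Y$ is the Euclidean projection of $X[t]$ onto the compact convex set $\{\mathcal P_p(g)Y:g\in\mathcal K\}$. This set contains $X+F(g_0)$. Projection does not increase the distance to that point, so
$$\|U_{t+1}\|_F\le\|X[t]-X\|_F+3\eta\le(1-\alpha)\|U_t\|_F+C'\sqrt P\,\varepsilon .$$
Since $\|U_0\|_F\le C'\sqrt{NP}$, induction gives
$$\|U_t\|_F\le C'\sqrt P\,\big[(1-\alpha)^t\sqrt N+\varepsilon\big].$$
Finally, $\|g[t]-g_0\|_2\le\kappa\sqrt{2/P}\,\|U_t\|_F$. Together with (16), this proves (4) with $q=1-\alpha$. ∎

### E. Proof of Corollary 1

Condition on $V_p$, which makes $D$ deterministic. By (5), $\|D\|_2\le2\kappa^2\|\Delta\|_2$ and $\|D\|_F\le2\kappa^2\|\Delta\|_F$. By (T2), with probability at least $1-\delta$, each row of $V_p^\top DX$ has norm at most $\sqrt{2P}$ times that of the corresponding row of $V_p^\top D$. Hence, for all $b$,
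$$\|E\|_F\le\sqrt{2P}\,\|D\|_F,\qquad\|\mathcal P_p(b)E\|_F\le\sqrt{2P}\,\|D\|_2\|b\|_2. \tag{17}$$

For Theorem 1, apply Lemma 2 to the basis $V_p$, and write
$$\mathcal P_p(\hat g_p)Y=X+E+\mathcal P_p(b)X+\mathcal P_p(b)E .$$
Repeat Section B with $U=\mathcal P_p(b)X$ and $F=\mathcal P_p(b)E$. By (17), both (10) and the bound on $\|E\|_{1,1}$ hold without $\rho$.

For Theorem 2, let $E=DX$ and write $Y=\mathcal P_p(h_0)X+[\mathcal P_p(h_0)E+W]$. Apply that theorem with true basis $V_p$, no basis error, and the bracket as noise. The noise has norm at most $\kappa\|E\|_F+\|W\|_F$, and (17) completes the proof. ∎

### F. Proof of Theorem 3

We couple two instances that produce identical data. Let $n=\lfloor N/2\rfloor$. Let $g$ equal $3/2$ on the first $n$ coordinates, $1/2$ on the next $n$, and $1$ on the remaining coordinate if there is one. Set
$$s=\min\{n,\lfloor\rho^2\epsilon^2/1920\rfloor\}\ge1 .$$
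Let $\Pi$ be the permutation matrix exchanging $k$ and $k+n$ for all $k\le s$. Put $g'=\Pi g$, so that $\|g-g'\|_2=\sqrt{2s}$.

**The coupling.** Draw $V$ from Haar measure, independently of $X$, and let $H=V\operatorname{diag}(g)^{-1}V^\top$. Let $\mathcal W$ be the span of the columns of $X$ and $HX$, so $\dim\mathcal W\le2P$. Write $P_{\mathcal A}$ for the orthogonal projection onto a subspace $\mathcal A$. For $k\le n$, put $u_k=(v_k-v_{k+n})/\sqrt2$, and define
$$\mathcal U=\operatorname{span}(u_1,\dots,u_s),\qquad\mathcal U'=P_{\mathcal W^\perp}\mathcal U,\qquad O=I-2P_{\mathcal U'},\qquad V'=OV\Pi .$$
The reflection $O$ fixes $\mathcal W$ pointwise. Therefore
$$V'\operatorname{diag}(g')^{-1}V'^\top X=OHOX=HX ,$$
and the two instances have the same output.

**The basis $V'$ is independent of $X$.** Condition on $X$, and write $O=O(V)$. For every orthogonal $T$ with $TX=X$, the construction gives $O(TV)=TO(V)T^\top$. Draw $T$ from Haar measure on this compact group, independently of $V$. Since $O(V)$ belongs to the group,
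$$O(V)V\overset d=O(TV)\,TV=T\,O(V)V\overset d=TV\overset d=V .$$
So $V'$ is Haar distributed given $X$, and both instances follow the signal model.

**The two bases are close.** We have $V\Pi=(I-2P_{\mathcal U})V$ and $P_{\mathcal U'}u_k=P_{\mathcal W^\perp}u_k$ for $k\le s$. Since $\dim\mathcal U'\le s$,
$$\|V'-V\|_F^2=4\|P_{\mathcal U}-P_{\mathcal U'}\|_F^2\le8\sum_{k\le s}\|P_{\mathcal W}u_k\|_2^2 .$$
Permuting the pairs $(v_k,v_{k+n})$ changes neither $H$ nor the law of $V$. The $n$ variables $\|P_{\mathcal W}u_k\|_2^2$ thus have equal means, and their sum is at most $\min\{n,2P\}$. Using $n\ge N/3$,
$$\mathbb E\|V'-V\|_F^2\le48s\min\{1,P/N\}\le192s/\rho^2\le\epsilon^2/10 .$$
By Markov's inequality, $\|V'-V\|_F\le\epsilon$ with probability at least $9/10$.

**Both instances belong to $\mathcal F$.** Two distinct rows of a Haar matrix are distributed as the Gram-Schmidt orthonormalization of independent standard Gaussian vectors $y,z$. Hence $N\sum_kV_{ik}^2V_{jk}^2$ is a fixed function of the empirical averages of $y_k^2$, $z_k^2$, $y_kz_k$, $y_k^2z_k^2$, $y_k^3z_k$ and $y_k^4$. This function is continuous at their expectations, where it equals $1$.

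By Markov's inequality with sixth moments, its value is below $1/2$ with probability $O(N^{-3})$. For $i=j$, we always have $\sum_kV_{ik}^4\ge1/N$. A union bound and (11) show that both instances lie in $\mathcal F$ with probability $1-O(1/N)$.

**Conclusion.** In the first instance, give the estimator $V_p=V$. In the second, give it $V$ if $\|V'-V\|_F\le\epsilon$, and $V'$ otherwise. Both choices respect the bound $\epsilon$.

For $N\ge N_0$, with probability at least $2/3$ both instances lie in $\mathcal F$ and the estimator receives the same pair $(Y,V_p)$ in both. Its output is then at distance at least $\sqrt{s/2}$ from $g$ or from $g'$. So, for one of the two instances, with probability at least $1/3$ the instance lies in $\mathcal F$ and the error is at least $\sqrt{s/2}$.

The true basis of that instance is independent of $X$. Conditioning on it therefore yields a fixed member of $\mathcal F$ for which the error probability is at least $1/3$. Since $\sqrt{s/2}\ge c_0\min\{\rho\epsilon,\sqrt N\}$, the theorem follows. ∎
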